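# Optimal Tree Indexes for Approximate Join-Correlation Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A join-correlation query asks for a table that joins with a query table and is correlated with it after the join. Sketches make it cheap to test one candidate, but a collection of $n$ tables may contain $n$ joinable candidates. We determine the time–space trade-off for this search among *tree indexes*, a class that includes data-dependent hashing. The result covers every gap query defined by the distribution of the outer join, assuming unique keys, a fixed finite set of values, and key overlap bounded away from zero.

One information-theoretic criterion decides each pair of exponents $(\rho_q,\rho_u)$. On one side, we build an index for worst-case collections with space $n^{1+\rho_u+\varepsilon}$ and query time $n^{\rho_q+\varepsilon}$. On the other, no tree index with short paths that tolerates any slack in its thresholds improves both exponents, even on independent random tables. In particular, every such query can be answered in polynomially sublinear time with almost linear space. For Pearson correlation on bounded real columns, with a fixed correlation gap and variance floor, the optimal balanced exponent at overlap $\alpha$ is $1-\Theta(\alpha)$.

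## 1 Introduction

Large table collections are useful only if the relevant tables can be found. Santos, Bessa, Chirigati, Musco and Freire [1] formalized one notion of relevance as the *join-correlation query*. Their Correlation Sketches estimate the post-join correlation of two tables without computing the join. To search a collection, they retrieve the tables of highest key overlap and rank those by estimated correlation. Two examples show what this leaves open.

*Example 1: Everything is joinable.* An analyst wants a table that explains daily hospital admissions. Most tables in the collection are keyed by date. The relevant one covers a tenth of her dates, and thousands of irrelevant ones cover more. An overlap index puts all of them ahead of the answer.

*Example 2: There is no distance.* Another analyst wants a categorical column that has high mutual information with his own. He is looking for a joint distribution of a certain shape, on rows that change with every candidate. Nearest-neighbor indexes are not designed for such a target.

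Both analysts need to know how many tables a search must examine. We study this question for threshold queries with one answer. The *profile* of two tables is the distribution of the value pair in a random row of their full outer join. Overlap, correlation coefficients and mutual information are all functions of the profile.

**Definition 1 (Approximate Join-Correlation Query).** Fix a finite set of values. A *specification* is a pair $(\mathcal N,\mathcal F)$ of disjoint, nonempty, closed sets of profiles, where every profile in $\mathcal N$ has positive overlap. If some table has its profile with the query in $\mathcal N$, the index must return a table whose profile with the query is outside $\mathcal F$.

**Our Approach: Reducing Collections to Random Instances.** Give each key a public label, and draw the tables independently given the labels. Then plant one table that depends on the query. We show that, among tree indexes, no collection is harder than these instances. Our index labels positions by the values of a few pivot tables, until most remaining tables are nearly independent of the query given the labels. It then applies the filter that suits the corresponding random instance, and repeats.

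Andoni and Razenshteyn [2] introduced this kind of reduction for Euclidean distance, where clusters can be enclosed in balls and recentered. Our reduction uses no geometry.

**Contributions.**

- We give a criterion on pairs of exponents, and a worst-case index for every pair that passes it (Section 3). It applies to every specification in Definition 1.
- We prove a matching lower bound for tree indexes that allow any positive slack in the specification (Section 4). The model permits data-dependent routing and contains our index.
- We derive three consequences (Section 5). Every specification has a sublinear-time index of almost linear size. Pearson search has balanced exponent $1-\Theta(\alpha)$, for bounded values and a fixed gap and variance floor. The Hamming trade-off of [3] is optimal for data-dependent tree indexes.

These results concern exponents. The hidden constants are very large, and we report no experiments.

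## 2 Preliminaries

### 2.1 Tables and Profiles

A table maps finitely many keys to values in a finite set $\Sigma$. Repeated keys are aggregated first, as in [1]. Write $\bot$ for the value at an absent key, and put $\Gamma=\Sigma\cup\{\bot\}$ and $\Omega=\Gamma^2\setminus\{(\bot,\bot)\}$.

The profile of tables $x,y$ is the distribution on $\Omega$ of their values at a uniform key from the union of their key sets. Its *overlap* is its mass on $\Sigma^2$, which is the Jaccard similarity of the key sets. Let $\mathcal N^\eta,\mathcal F^\eta$ be the closed $\ell_1$-neighborhoods of radius $\eta$. An index has *slack* $\eta$ if it answers the query $(\mathcal N^\eta,\mathcal F^\eta)$.

Let $\Delta$ be the set of distributions on $\Gamma^2$. For $M\in\Delta$ with $M(\Omega)>0$, let $[M]$ be $M$ conditioned on $\Omega$. Then
$$\|[M]-[M']\|_1\le 2\|M-M'\|_1/M(\Omega).\tag{1}$$

The *type* of a tuple of equally long strings is the empirical distribution of their symbols at a uniform position.

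We work on a real RAM with keys of $O(\log n)$ bits. Constants may depend on the specification, the exponents and $\varepsilon$. Throughout, $0<\rho_q\le1$, $\rho_u>0$, and $n$ is large.

### 2.2 Hypercontractivity

Let $D$ denote relative entropy in nats. For $t,\lambda\ge0$, call $P\in\Delta$ *$(t,\lambda)$-hypercontractive* if
$$D(Q\|P)\ \ge\ t\,D(Q_X\|P_X)+\lambda\,D(Q_Y\|P_Y)\quad\text{for all }Q\ll P.\tag{2}$$
This is the entropy form of the usual notion [4, 5]. Taking $Q=Q_YP_{X|Y}$ shows that $\lambda\le1$ unless $Y$ is constant under $P$. We need the following standard consequence of (2).

**Lemma 1.** *Let the pairs $(x_i,y_i)$, $i\le d$, be independent and each $(t,\lambda)$-hypercontractive. For all sets $A,A'$,*
$$\Pr[x\in A,\ y\in A']\le\Pr[x\in A]^t\,\Pr[y\in A']^\lambda .$$

*Proof.* Expand $D(Q\|\prod_iP_i)$ by the chain rule and apply (2) to each term. By convexity, conditioning $x_i$ on $x_{<i}$ alone, in place of $(x_{<i},y_{<i})$, does not increase its expected divergence. The same holds for $y_i$. So the product satisfies (2). Now let $Q$ be the product law conditioned on $A\times A'$. ∎

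## 3 Indexing Join-Correlation

A *mixture* is a finite list of components $P_w\in\Delta$ with weights $\pi_w$ summing to one. It defines
$$M=\sum_w\pi_wP_w,\qquad M^\times=\sum_w\pi_w\,(P_w)_X\otimes(P_w)_Y .$$
We require $M(\Omega)>0$. The two measures have equal marginals, so $M^\times(\Omega)\ge M(\Omega)/2$.

Think of $w$ as the label of a key. Then $[M]$ is the profile of the query with the planted table, and $[M^\times]$ is its profile with an unrelated table. For $t\in[0,1]$, put
$$\lambda(t)=t\rho_q+(1-t)(1+\rho_u).$$

**Definition 2 (Blocked Exponents).** The pair $(\rho_q,\rho_u)$ is *blocked* if, for every $\eta>0$, there are $t\in[0,1]$ and a mixture such that $[M]\in\mathcal N^\eta$, $[M^\times]\in\mathcal F^\eta$, and all components are $(t,\lambda(t))$-hypercontractive.

The criterion does not involve $n$. By Carathéodory's theorem, $2|\Gamma|^2+1$ components suffice. Lowering either exponent keeps a pair blocked.

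For the rest of this section, fix a pair that is not blocked. Choose $\eta,\alpha\le1$, both powers of two, so that:

- no $t$ and mixture satisfy Definition 2 at radius $3\eta$;
- $\mathcal N^{3\eta}$ and $\mathcal F^{3\eta}$ are disjoint;
- every profile in $\mathcal N^\eta$ has overlap at least $\alpha$.

### 3.1 The Index

The proofs for this section are in the appendix.

**Sketches.** A query has *scale* $j$ if its number of rows lies in $(2^{j-1},2^j]$. Only tables with between $\alpha2^{j-1}$ and $2^j/\alpha$ rows can have overlap at least $\alpha$ with it. We index these tables separately for each $j$, so each table is indexed $O(1)$ times.

At scale $j$, take $d=\Theta(\log n)$ independent samples of the key universe. Each is drawn by pairwise independent hashing at rate $\eta\alpha2^{-j-3}$. Replace a table by the string in $\Gamma^d$ whose $i$-th symbol is the value of its smallest key in sample $i$, or $\bot$ if it has none. This is coordinated sampling as in [1], with the keys discarded.

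**Lemma 2.** *There is a constant $m_0>0$ for which the following holds for each fixed query, with probability at least $1-1/n$. For every table at the query's scale, the type $M$ of the two strings has $M(\Omega)\ge m_0$, and $[M]$ is within $\eta$ of the true profile.*

From now on $x$ and $y$ denote these strings. The query *accepts* $y$ if their type has $M(\Omega)>0$ and $[M]\notin\mathcal F^{2\eta}$. On the event of Lemma 2, every accepted table is a valid answer with slack $\eta$, and every table with profile in $\mathcal N^\eta$ is accepted.

**Filters.** Each node of the index has a *labeling* $W$, which is a string of $d$ labels. A possible type $\tau$ of $(W,x,y)$ defines a mixture: $\pi_w$ is the frequency of $w$, and $P_w$ is the conditional law of the two symbols. Call $\tau$ *admissible* if
$$M(\Omega)\ge m_0,\qquad [M]\in\mathcal N^{2\eta},\qquad[M^\times]\in\mathcal F^{3\eta}.\tag{3}$$

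For $h:\Gamma^2\to(0,\infty)$, let $P^h=hP/\mathbb E_Ph$, and put
$$a(P,h)=D(P^h_X\|P_X),\quad b(P,h)=D(P^h_Y\|P_Y),\quad c(P,h)=D(P^h\|P).$$

**Lemma 3.** *There are a finite set $\mathcal H$ of positive functions and a constant $\kappa>0$, both independent of the number of labels, with the following property. Every admissible $\tau$ has distributions $\varphi_w$ on $\mathcal H$ such that the averages $a,b,c$ of the three quantities above, over $w\sim\pi$ and $h\sim\varphi_w$ with $P=P_w$, satisfy*
$$c-a\le\rho_qb-\kappa,\qquad c-b\le\rho_ub-\kappa.\tag{4}$$

The $\varphi_w$ can be found by a linear program. Let $H$ be the largest ratio $\max h/\min h$ in $\mathcal H$. Data processing gives $a,b\le c\le\ln H$, and then (4) gives $b\ge\kappa$. Set
$$\beta=\kappa/5,\qquad\delta=\min\{\beta/H^2,\ \eta m_0/2\},\qquad k=\lceil\gamma\ln n\rceil,$$
where the constant $\gamma>0$ is chosen last.

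The query $x$ *matches* $\tau$ if the type of $(W,x)$ is the corresponding marginal of $\tau$, and likewise for a table $y$. A *$\tau$-filter* consists of $k$ independent draws $(i,h)$, with $i$ uniform in $[d]$ and $h\sim\varphi_{W_i}$. For one draw, put $P=P_{W_i}$ and
$$L_X=P_X^h(x_i)/P_X(x_i),\qquad L_Y=P_Y^h(y_i)/P_Y(y_i).$$
A matching $x$ *passes* if the sum of $\ln L_X$ over the draws is at least $k(a-\beta)$. A matching $y$ passes if the sum of $\ln L_Y$ is at least $k(b-\beta)$.

Finally, compare the type of $(W,x,y)$ with the law that has the same $(W,x)$ and $(W,y)$ marginals and makes the two symbols independent given the label. Call $y$ *typical* for $x$ if these are within $\delta$ in $\ell_1$.

**Lemma 4.** *Let $x$ and $y$ match an admissible $\tau$, and draw a $\tau$-filter.*

1. *$x$ passes with probability at most $e^{-k(a-\beta)}$, and $y$ with probability at most $e^{-k(b-\beta)}$.*
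2. *If $y$ is typical for $x$, both pass with probability at most $e^{-k(a+b-3\beta)}$.*
3. *If $(W,x,y)$ has type $\tau$, both pass with probability at least $\frac12e^{-k(c+\beta)}$.*

**Pivots.** Atypical tables must be set aside before the query is known. We do so by comparing tables with one another.

Encode $y$ as a sequence of $d$ standard basis vectors of $\mathbb R^\Gamma$. Average inner products over positions, so that $\|y\|=1$. Let $\Pi_W$ be the orthogonal projection that averages over positions with equal labels, and let $r_W(y)=y-\Pi_Wy$. Tables $y,z$ are *linked* if
$$\langle r_W(y),r_W(z)\rangle>\delta':=\delta^2/(8|\Gamma|).$$
Write $W\vee z$ for the labeling $i\mapsto(W_i,z_i)$, and let $D_0=\lceil\delta'^{-2}\rceil$.

**Lemma 5.** *There is a constant $K$ such that the following hold whenever $W$ has at most $|\Gamma|^{D_0}$ labels.*

1. *If $y,z$ are linked, then $\|r_{W\vee z}(y)\|^2<\|r_W(y)\|^2-\delta'^2$.*
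2. *For every $x$, a set of pairwise unlinked tables contains at most $K$ that are atypical for $x$.*
3. *Draw $R$ tables independently and uniformly from a set $\mathcal T$. For every $x$, the expected number of atypical tables of $\mathcal T$ that are neither drawn nor linked to a drawn table is at most $K|\mathcal T|/R$.*

**Index Construction.** A node is a triple $(\mathcal T,W,\ell)$ consisting of a nonempty set of tables, a labeling and a number. The root has all tables of the scale, a constant labeling, and $\ell=0$. If $\ell\ge\ln n$, the node is a leaf and lists $\mathcal T$. Otherwise:

1. Draw $R=\lceil KH^k\rceil$ uniform *pivots* from $\mathcal T$.
2. Group $\mathcal T$ by the type of $(W,y)$. In each group, greedily select pairwise unlinked tables until $K+1$ are selected or none can be added. These are also pivots. Store all pivots at the node.
3. Assign each non-pivot that is linked to a pivot to the first such pivot $z$. The tables assigned to $z$ form a *pivot child*, with labeling $W\vee z$ and the same $\ell$.
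4. Call the remaining non-pivots *free*. For every admissible type $\tau$ of length $d$ consistent with $W$, draw $\lceil2e^{k(c+\beta)}\ln n\rceil$ independent $\tau$-filters. For each filter, the free tables that match $\tau$ and pass form a *filter child*, with labeling $W$ and number $\ell+kb$.

Empty children are omitted.

### 3.2 Answering Queries

At a leaf, the query tests every listed table for acceptance. At any other node it tests all pivots and visits all pivot children. It also visits each filter child whose type it matches and whose filter it passes. It returns any accepted table.

**Theorem 1.** *Suppose that $(\rho_q,\rho_u)$ is not blocked for a specification. There is $\eta>0$ such that, for every $\varepsilon>0$ and every collection of $n$ tables, the index above (with $\gamma$ small enough) has:*

- *expected space and construction time $O(n^{1+\rho_u+\varepsilon})$;*
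- *expected query time $O(n^{\rho_q+\varepsilon})$;*
- *probability $1-O(1/n)$ of answering each fixed query correctly with slack $\eta$.*

*Sketching takes an additional $O(\log n)$ time per row.*

### 3.3 Discussion

The pivots of step 2 take the place of the triangle inequality. If the desired table is free, one of them shows the query what an unrelated table of the same kind looks like. Either that pivot is already a valid answer, or the node looks like one of the random instances behind Definition 2.

Step 4 tries every type for the desired table. This is affordable because the strings have logarithmic length, so there are only polylogarithmically many types. For the same reason $\mathcal N$ and $\mathcal F$ may have any shape.

## 4 Limits of Tree Indexes

### 4.1 The Model

**Definition 3 (Tree Index).** Once its random coins are fixed, a *tree index* maps each collection to a rooted tree. Every node holds a bit string, and the edges leaving a node have distinct addresses. The *history* of a node is the sequence of strings and addresses on its root path, including its own string. Every history must be encodable in $B\ge1$ bits.

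A query $x$ starts at the root. At each visited node it generates a set of addresses and a set of candidates in $[n]$, as arbitrary fixed functions of $x$ and that node's history. It visits the children at those addresses. Its *cost* is one plus the total number of addresses and candidates generated. It succeeds if some candidate is a valid answer.

Let $S$ bound the expected number of nodes and $T$ the expected cost. These bounds must hold for every collection and every query, including empty tables and queries with no answer.

The tree may depend on the data in any way, and computation is free. A bucket or posting list is a node with one child per entry. In this way the index of Theorem 1 is a tree index with $B=O(n^\varepsilon)$. The model does not cover graph-based search or general cell-probe structures.

### 4.2 The Lower Bound

**Theorem 2.** *Suppose that $(\rho_q,\rho_u)$ is blocked for a specification, and let $\eta>0$. For large $n$, every tree index with slack $\eta$ and success probability at least $1/2$ satisfies*
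$$BS\ge n^{1+\rho_u}/40\qquad\text{or}\qquad BT\ge n^{\rho_q}/40 .$$
*This holds even for tables on $O(\log n)$ keys.*

With Theorem 1, this shows that the boundary of the blocked region is the optimal trade-off between the exponents of $BS$ and $BT$. The rest of this section proves Theorem 2.

**The Instance.** Shrink $\eta$ until $\mathcal N^\eta$ and $\mathcal F^\eta$ are disjoint. Take $t$ and a mixture from Definition 2 at radius $\eta/2$, and write $\lambda=\lambda(t)$. Since $M\ne M^\times$, some component has nonconstant $Y$, so $\lambda\le1$.

Take $d=\Theta(\log n)$ keys and give $\pi_wd\pm1$ of them the label $w$. Draw the value pair at each key independently from the component of its label. This defines a law on pairs $(x,y)$, with marginals $\mu$ and $\nu$.

Draw $y_1,\dots,y_n$ independently from $\nu$. Pick $i$ uniformly and draw the query $x$ conditionally on $y_i$. Choose the constant in $d$ large. By Hoeffding's inequality and (1), with probability at least $0.9$ the profile with $y_i$ is in $\mathcal N^\eta$ and all the others are in $\mathcal F^\eta$. So the index reports $i$ with probability at least $0.45$.

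Suppose that both conclusions of the theorem fail. Then
$$\sigma:=\frac n{40BS}>n^{-\rho_u},\qquad \xi:=\frac1{40BT}>n^{-\rho_q},$$
and in particular $n\xi>1$. For a set $A$ of queries, define
$$p_A(y)=\Pr[x\in A\mid y],\qquad\theta(A)=\sigma+n\xi\,\mu(A).$$
Let $p_A^+(y)$ equal $p_A(y)$ if $p_A(y)>\theta(A)$, and zero otherwise.

**Lemma 6.** *Every set $A$ satisfies $\mathbb E_\nu\,p_A^+\le\xi\mu(A)$.*

*Proof.* Write $m=\mathbb E_\nu p_A^+$ and $\theta=\theta(A)$, and suppose that $m>\xi\mu(A)$. Then $\mu(A)\ge m>0$.

The set $A'=\{y:p_A(y)>\theta\}$ satisfies $\Pr[A\times A']=m$ and $\nu(A')\le m/\theta$. Lemma 1 therefore gives
$$\theta^\lambda m^{1-\lambda}\le\mu(A)^t .$$
Put $z=t\rho_q+(1-t)\rho_u$, so that $\lambda=(1-t)+z$. Then
$$\theta^\lambda\ge\sigma^{1-t}(n\xi\mu(A))^z,\qquad m^{1-\lambda}\ge(\xi\mu(A))^{1-\lambda}.$$
Since $z+1-\lambda=t$, we obtain $(\sigma n^{\rho_u})^{1-t}(\xi n^{\rho_q})^t\le1$. Both bases exceed one, a contradiction. ∎

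**Charging Success to Nodes.** Fix the coins. A history $\chi$ determines three kinds of sets, independently of the collection:

- $A_\chi$, the queries that reach it;
- $A_{\chi,e}\subseteq A_\chi$, those that also generate address $e$;
- $C_{\chi,i}\subseteq A_\chi$, those that also report candidate $i$.

Define
$$g_{\chi,i}(y)=\min\Big\{\theta(A_\chi),\ \ p_{C_{\chi,i}}(y)+\sum_ep^+_{A_{\chi,e}}(y)\Big\}.$$
We claim that, for every collection,
$$\Pr[i\text{ is reported}\mid i,y_1,\dots,y_n]\le\sum_{\chi\text{ in the tree}}g_{\chi,i}(y_i).\tag{5}$$

Call a node *ordinary* if $p_{A_\chi}(y_i)\le\theta(A_\chi)$. The root is ordinary because $n\xi>1$. If $i$ is reported, then some ordinary node either reports $i$ or sends the query to a child that is not ordinary. For a given ordinary node, this event is contained in $A_\chi$, so its probability is at most the first term of the minimum. By a union bound it is also at most the second term. This proves (5).

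**Union Bound.** Let $\mathrm{cost}(\chi)=\sum_i\mu(C_{\chi,i})+\sum_e\mu(A_{\chi,e})$. Lemma 6 and $n\xi>1$ give
$$\sum_i\mathbb E\,g_{\chi,i}(y_i)\le n\xi\,\mathrm{cost}(\chi).$$

Independent variables $Z_i\in[0,1]$ satisfy $\mathbb E\,e^{\sum Z_i}\le e^{2\sum\mathbb EZ_i}$. Apply this with $Z_i=g_{\chi,i}(y_i)/\theta(A_\chi)$, and use Markov's inequality for each of the at most $2^B$ histories. Except with probability $2^Be^{-4B}<0.05$, every history satisfies
$$\sum_ig_{\chi,i}(y_i)\le2n\xi\,\mathrm{cost}(\chi)+4B\,\theta(A_\chi).\tag{6}$$
In particular, (6) holds for the histories that the index chose after seeing the data.

Over the nodes of the tree, both $\sum\mathrm{cost}(\chi)$ and $\sum\mu(A_\chi)$ are at most the mean cost of an independent query $x\sim\mu$. Their expectations are therefore at most $T$. By (5) and (6), the planted table is reported with probability at most
$$0.05+2\xi T+4B\,(\sigma S/n+\xi T)\le0.05+0.05+0.2<0.45 .$$
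This contradiction proves Theorem 2. ∎

## 5 Evaluating the Exponents

The criterion can be bounded through the known relation between hypercontractivity and maximal correlation [4].

**Lemma 7.** *Suppose that all components of a mixture are $(t,\lambda(t))$-hypercontractive. Let $s=\sqrt{1-\rho_q}$, or let $s=1-\rho$ if $\rho_q=\rho_u=\rho$. For all $f,f':\Gamma\to[-1,1]$ that vanish at $\bot$,*
$$\big|\mathbb E_Mf(X)f'(Y)-\mathbb E_{M^\times}f(X)f'(Y)\big|\le s\,M(\Omega).$$

*Proof.* It suffices to bound the covariance under each component $P$ by $sP(\Omega)$. We may assume that both variances are positive. Then $\lambda=\lambda(t)\le1$, and so $t>0$. Let $F,F'$ be the standardized variables, and let $\varrho=\mathbb EFF'$.

For any centered $Z$, expand (2) to second order at $Q=(1+\zeta Z)P$ as $\zeta\to0$. With Cauchy–Schwarz this gives
$$\mathbb EZ^2\ge t(\mathbb EZF)^2+\lambda(\mathbb EZF')^2 .$$
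So the Gram matrix of $\sqrt tF$ and $\sqrt\lambda F'$ has norm at most one. Hence
$$\varrho^2\le\frac{(1-t)(1-\lambda)}{t\lambda}=1-\frac{t\rho_q+(1-t)\rho_u}{t\lambda}\le1-\rho_q .$$
If both exponents equal $\rho$, then $t\lambda\le(1+\rho)^2/4$, which gives $|\varrho|\le(1-\rho)/(1+\rho)$. Finally, both variances are at most $P(\Omega)$. ∎

### 5.1 Arbitrary Statistics

**Corollary 1.** *Let $\omega>0$ be the $\ell_1$ distance between $\mathcal N$ and $\mathcal F$. For every $\varepsilon>0$, the specification has an index with space $O(n^{1+\varepsilon})$ and query time $O(n^{1-\omega^2/(50|\Sigma|^4)})$.*

*Proof.* For a mixture as in Lemma 7, $M$ and $M^\times$ differ by at most $sM(\Omega)$ on each cell of $\Sigma^2$. Their marginals agree, so they differ by at most $3|\Sigma|^2sM(\Omega)$ in total on $\Omega$. Thus $\|[M]-[M^\times]\|_1\le6|\Sigma|^2s$.

A blocked pair therefore has $\omega\le6|\Sigma|^2\sqrt{1-\rho_q}$. Apply Theorem 1 with $\rho_q=1-\omega^2/(40|\Sigma|^4)$ and $\rho_u=\varepsilon/2$. ∎

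For instance, this covers finding a table with mutual information above $I_0$ and overlap above $\alpha/2$, when some table has mutual information at least $I_1>I_0$ and overlap at least $\alpha$.

### 5.2 Pearson Correlation

Now let the values be real numbers in $[-1,1]$. Fix $\alpha,v\in(0,1)$ and $0<g<r<1$. In a *Pearson query*, some table is promised to have overlap at least $\alpha$, both post-join variances at least $v$, and absolute post-join correlation at least $r$. The answer must have overlap at least $\alpha/2$ and absolute correlation at least $r-g$.

**Corollary 2.** *Pearson queries have an index with space $O(n^{1+\rho})$ and query time $O(n^\rho)$ for $\rho=1-\alpha vg/500$. If $\alpha<1/40$, every tree index for them satisfies the bound of Theorem 2 with $\rho_q=\rho_u=1-40\alpha$, even when all values are $\pm1$.*

**Upper Bound.** Let $\epsilon_0=vg/20$, and consider the five post-join moments $\mathbb EX$, $\mathbb EY$, $\mathbb EX^2$, $\mathbb EY^2$, $\mathbb EXY$. Moving each by at most $\epsilon_0$ moves the variances and the covariance by at most $3\epsilon_0$. For a pair satisfying the promise, the correlation then moves by at most $0.3g/0.85<g$.

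Round the values to a finite grid in $[-1,1]$ with error at most $\epsilon_0/8$. This moves each moment by at most $\epsilon_0/4$. Let $\mathcal N$ be the closure of the set of rounded profiles of pairs satisfying the promise. Let $\mathcal F$ consist of the profiles that have overlap at most $\alpha/2$, or whose moments are at $\ell_\infty$ distance at least $\epsilon_0/2$ from those of every profile in $\mathcal N$. This is a specification, and any table whose rounded profile is outside $\mathcal F$ is a valid answer.

Take $\rho_q=\rho_u=1-s$ with $s=\alpha\epsilon_0/20$. Consider a mixture as in Lemma 7 with $[M]\in\mathcal N^\eta$. For small $\eta$, the overlap of $[M]$ is at least $0.9\alpha$. Apply Lemma 7 to the join mass and to the five unnormalized moments. It follows that:

- $[M^\times]$ has overlap at least $(0.9\alpha-s)/(1+s)\ge0.8\alpha$;
- its moments are within $2s/(0.9\alpha)=\epsilon_0/9$ of those of $[M]$.

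So $[M^\times]\notin\mathcal F^\eta$ once $\eta$ is small, and the pair is not blocked. Since $s=\alpha vg/400$, Theorem 1 gives the claim.

**Lower Bound.** Let $p=4\alpha$. Use four equally weighted components, one for each pair of signs $(s_1,s_2)$. In this component, $X$ equals $s_1$ with probability $p$ and is otherwise absent, and $Y$ equals $s_2$ with probability $p$ and is otherwise absent. The two presence events are independent if $s_1=s_2$ and mutually exclusive if $s_1\ne s_2$.

Then $[M]$ has overlap $p/(4-p)>\alpha$, variances one and correlation one. The profile $[M^\times]$ has correlation zero. So an index for Pearson queries answers the specification $(\{[M]\},\{[M^\times]\})$ with positive slack. It remains to verify (2) with $t=\lambda(t)=1-20\alpha$.

The independent components are $(1,1)$-hypercontractive. For an exclusive component, code presence by $1$ and absence by $0$. Its density with respect to the product of its marginals is
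$$\Lambda(x,y)=1-\frac{(x-p)(y-p)}{(1-p)^2}.$$
Let $Q$ have marginal means $p+u_1$ and $p+u_2$, and marginal divergences $D_1$ and $D_2$. By Jensen's inequality,
$$D(Q\|P)-D_1-D_2\ \ge\ -\ln\mathbb E_{Q_X\otimes Q_Y}\Lambda\ \ge\ \frac{u_1u_2}{(1-p)^2}.$$

By symmetry, we need only treat $u_1>0>u_2\ge-p$. Taylor's theorem gives $D_1\ge u_1^2/(2(p+u_1))$ and $D_2\ge u_2^2/(2p)$.

- If $u_1\le p$, then $u_1|u_2|\le u_1^2/2+u_2^2\le2p(D_1+D_2)$.
- If $u_1>p$, then $u_1|u_2|\le pu_1\le4pD_1$.

Since $4p/(1-p)^2\le20\alpha$, inequality (2) follows, and Theorem 2 applies. ∎

For comparison, MinHash separates overlap $\alpha$ from overlap $\alpha/2$ with exponent $\ln(1/\alpha)/\ln(2/\alpha)$ [6, 7]. So the saving over a scan is of order at least $1/\log(1/\alpha)$ in the exponent for joinability, but only of order $\alpha$ for correlation. In the hard instance, each irrelevant table has about twice the overlap of the answer, as in Example 1.

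### 5.3 Hamming Distance

**Corollary 3.** *For $C$-approximate near-neighbor search in Hamming space with $C>1$, every tree index satisfies the bound of Theorem 2 whenever*
$$C\sqrt{\rho_q}+(C-1)\sqrt{\rho_u}<\sqrt{2C-1}.$$

*Proof.* Choose $s$ slightly above $1-1/C$ with $\sqrt{\rho_q}+s\sqrt{\rho_u}\le\sqrt{1-s^2}$. Use one component, a pair of uniform bits with correlation $s$. By the Bonami–Beckner inequality [8] in entropy form [5], it is $(t,\lambda)$-hypercontractive for $0<t<1$ and $\lambda\le(1-t)/(1-t+s^2t)$.

For $\lambda=\lambda(t)$ and $z=t/(1-t)$, this condition reads
$$\rho_q+s^2\rho_u+s^2\rho_qz+\rho_u/z\le1-s^2 .$$
It holds at $z=\sqrt{\rho_u/\rho_q}/s$. The proof of Theorem 2 uses only tables drawn from the mixture, which here are bit strings. Their relative distances to the query concentrate at $(1-s)/2<1/(2C)$ for the planted string and at $1/2$ for the others. ∎

This matches the upper bound of [3].

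## 6 Related Work

**Dataset Discovery and Search.** Join-correlation queries were introduced in [1]. Later work improves the pairwise estimates by weighted sampling [9] and extends them to mutual information [10]. The index of [11] hashes each key together with the sign of its centered value, turning correlation search into overlap search. We know of no earlier index with a worst-case sublinear guarantee for general post-join statistics.

**Filters for Random Instances and Sets.** Dubiner [12] described bucketing exponents for random instances by relative entropies. Christiani and Pagh [13] and Ahle and Knudsen [14] gave data-independent filters for set similarity, and the latter related their exponents to hypercontractivity. Our filters in Lemma 4 are of the kind used in [12, 14]. The new part of Theorem 1 is that such filters suffice for worst-case data, for every finite alphabet and every specification. The case $|\Sigma|=1$ gives the optimal data-dependent exponents for Jaccard search among tree indexes, although we do not evaluate them in closed form. Distance-sensitive hashing [15] treats targets that are not monotone in a distance.

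**Data-Dependent Hashing.** The closest work is [2, 3], for Euclidean and Hamming distance. We borrow its alternation between removing clusters and filtering, and its use of data points as cluster centers. We replace recentering by conditioning on labels, and measure progress by an energy increment as in the weak regularity lemma [16]. Data-dependent partitions of general metrics appear in [17], which does not aim at exact exponents.

**Lower Bounds.** Deriving lower bounds from expansion or hypercontractivity is standard [18, 3, 14], and Lemma 6 is in this line. The tight trade-off in [3] is proved for "list-of-points" structures, whose buckets are fixed before the data are seen. Andoni and Razenshteyn [19] treat data-dependent locality-sensitive hashing at the balanced exponent by limiting the description size of the hash functions. Our parameter $B$ follows that idea, and the charging argument (5) extends it to trees and to the whole trade-off. The instance in Section 5.2 is a relative of partial match, for which list-of-points lower bounds appear in [20].

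## 7 Conclusion

For finitely many values and overlap bounded away from zero, Definition 2 determines the time–space exponents of approximate join-correlation search among tree indexes with slack. The hardest collections are random ones with labeled keys. For Pearson correlation, the best saving in the balanced exponent is proportional to the overlap.

Three questions remain open. Can the constants be made practical? What happens when the overlap vanishes as $n$ grows? Can an index outside the tree model do better?

## A Appendix

### A.1 Proof of Lemma 2

Let $N$ be the size of the union of the two key sets, let $p$ be the sampling rate, and let $\zeta=\eta/4$. Since $2^{j-1}\le N\le2^{j+1}/\alpha$, we have $\zeta\alpha/4\le Np\le\zeta$.

By pairwise independence, each key of the union is its only sampled key with probability at least $p(1-\zeta)$. So the law $M_1$ of one pair of symbols dominates $(1-\zeta)Np$ times the profile. Also $M_1(\Omega)\le Np$. Hence $[M_1]$ is within $2\zeta=\eta/2$ of the profile, and
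$$M_1(\Omega)\ge\zeta\alpha/8=:2m_0 .$$

Choose the constant in $d$ large. By Hoeffding's inequality, the type is within $\eta m_0/2$ of $M_1$, except with probability $n^{-2}$. Apply (1) and a union bound over the tables. ∎

### A.2 Proof of Lemma 3

Extend the definitions of $M$ and $M^\times$ to Borel probability measures $\pi$ on $\Delta$. Let $\mathcal K$ be the set of such measures satisfying (3). It is closed, and hence compact, in the weak topology. If it is empty there is nothing to prove.

Choose finite sets $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ of positive functions, containing the constant function, whose union is dense. Define
$$G_j(t,P)=\max_{h\in\mathcal H_j}\big[t\,a(P,h)+\lambda(t)\,b(P,h)-c(P,h)\big]\ \ge0 .$$
For fixed $h$, the likelihood ratios in $a,b,c$ are bounded away from zero and infinity. So $G_j$ is continuous on $[0,1]\times\Delta$. The laws $P^h$ are dense in $\{Q\ll P\}$. So $P$ is $(t,\lambda(t))$-hypercontractive exactly when $G_j(t,P)=0$ for all $j$.

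We claim that every $(t,\pi)\in[0,1]\times\mathcal K$ has $\int G_j(t,P)\,d\pi>0$ for some $j$. Otherwise every $P$ in the support of $\pi$ is $(t,\lambda(t))$-hypercontractive. The pair $(M,M^\times)$ lies in the convex hull of the compact set
$$\{(P,\,P_X\otimes P_Y):P\in\operatorname{supp}\pi\}.$$
It is therefore realized by a finite mixture of such components, contrary to the choice of $\eta$.

The integrals are continuous in $(t,\pi)$ and nondecreasing in $j$. By compactness, there are a single $j$ and $\kappa>0$ such that the integral is at least $\kappa$ on all of $[0,1]\times\mathcal K$. Let $\mathcal H=\mathcal H_j$.

For an admissible $\tau$, this says that for every $t$ some choice of $(\varphi_w)$ achieves
$$t(c-a-\rho_qb)+(1-t)(c-b-\rho_ub)\le-\kappa .$$
The left side is affine in $t$ and in $(\varphi_w)$. By the minimax theorem, one choice of $(\varphi_w)$ works for all $t$. Taking $t=1$ and $t=0$ gives (4). ∎

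### A.3 Proof of Lemma 4

(1) Since $x$ and $y$ match $\tau$, each draw has $\mathbb EL_X=\mathbb EL_Y=1$. Apply Markov's inequality to the product over the $k$ draws.

(2) The expectation $\mathbb EL_XL_Y$ is a linear function of the type of $(W,x,y)$, with coefficients in $[0,H^2]$. It equals one when the symbols are independent given the label. For typical $y$ it is thus at most $1+H^2\delta\le e^\beta$. If both strings pass, then $\prod L_XL_Y\ge e^{k(a+b-2\beta)}$. Apply Markov's inequality again.

(3) Let $L=P^h(x_i,y_i)/P(x_i,y_i)$. Since the type is $\tau$, we have $\mathbb EL=1$. Reweight each draw by $L$. The draws remain independent, and $\ln L_X,\ln L_Y,\ln L$ now have means $a,b,c$. All three are bounded by $\ln H$ in absolute value.

For large $k$, Chebyshev's inequality shows that all three sums are within $k\beta$ of their means with reweighted probability at least $1/2$. On this event both strings pass and $\prod L\le e^{k(c+\beta)}$. Its original probability is therefore at least $\frac12e^{-k(c+\beta)}$. ∎

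### A.4 Proof of Lemma 5

(1) The vector $r_W(z)$ has norm at most one and lies in the range of $\Pi_{W\vee z}$. So $\|\Pi_{W\vee z}r_W(y)\|>\delta'$. Since $r_{W\vee z}(y)=r_W(y)-\Pi_{W\vee z}r_W(y)$, the claim follows from Pythagoras' theorem.

(2) Let $\delta_0=\delta/\sqrt{|\Gamma|}$, so that $\delta'=\delta_0^2/8$. At position $i$, the vector $\Pi_{W\vee x}r_W(y)$ is the empirical law of $y$ given $(W_i,x_i)$ minus its empirical law given $W_i$. The average of its $\ell_1$ norm over positions is the distance in the definition of typicality. By Cauchy–Schwarz, every atypical $y$ has
$$\|\Pi_{W\vee x}r_W(y)\|>\delta_0 .$$

These projections lie in the unit ball of a space of dimension at most $|\Gamma|^{D_0+2}$. Partition that ball into a constant number $N_0$ of pieces of diameter at most $\delta_0/2$. If $J$ pairwise unlinked atypical tables project into one piece, then
$$\frac{J^2\delta_0^2}4\le\Big\|\sum r_W(y)\Big\|^2\le J+\frac{J^2\delta_0^2}8 .$$
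So $J\le8/\delta_0^2$, and we may take $K=\lceil8N_0/\delta_0^2\rceil$.

(3) Form the link graph on the atypical tables. In a uniformly random order, the vertices that precede all their neighbors form an independent set. With part (2), this gives the Caro–Wei bound $\sum_y1/(1+\deg y)\le K$.

A table $y$ is neither drawn nor linked to a drawn table with probability at most
$$\Big(1-\frac{1+\deg y}{|\mathcal T|}\Big)^R\le\frac{|\mathcal T|}{R\,(1+\deg y)} .$$
Sum over $y$. ∎

### A.5 Proof of Theorem 1

**Depth.** A table in a node belongs to all of that node's ancestors. By Lemma 5(1), a path has at most $D_0$ pivot edges, so every labeling has at most $|\Gamma|^{D_0}$ labels. Each filter edge increases $\ell$ by at least $\kappa\gamma\ln n$. The depth is therefore constant, and $\ell\le\ln n+k\ln H$ at every node.

At each node there are polylogarithmically many types. The number of pivots is at most some $R'=n^{O(\gamma)}$, and the number of filters is $n^{O(\gamma)}$. Here and below, the constants in $O(\gamma)$ do not depend on $\gamma$.

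**Correctness.** Assume the event of Lemma 2, and let $y^*$ have its profile in $\mathcal N^\eta$. Consider a visited node containing $y^*$. If the node is a leaf, or if the query accepts a pivot, we are done. If $y^*$ is assigned to a pivot child, the query visits that child.

Otherwise $y^*$ is free. It was not selected in step 2 and is linked to no selected table, so its group supplied $K+1$ pairwise unlinked pivots. By Lemma 5(2), one of them, $z$, is typical for $x$.

Let $\tau$ be the type of $(W,x,y^*)$, with measures $M$ and $M^\times$. Since $z$ and $y^*$ are in the same group, the type $M'$ of $(x,z)$ is within $\delta$ of $M^\times$. Since $z$ was not accepted, $[M']\in\mathcal F^{2\eta}$. Also $M'(\Omega)\ge m_0$. By (1) and the choice of $\delta$, we get $[M^\times]\in\mathcal F^{3\eta}$. Lemma 2 gives the other two conditions in (3), so $\tau$ is admissible.

By Lemma 4(3), some $\tau$-filter is passed by both $x$ and $y^*$, except with probability $1/n$. The query then visits a child containing $y^*$. The depth is constant, so the total failure probability is $O(1/n)$.

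**Cost.** Fix any strings for the query and the tables. Give a node with $j$ pivot edges above it three weights:
$$\Phi_1=e^{-\rho_q\ell}R'^{-j},\qquad\Phi_2=|\mathcal T|\,e^{(1-\rho_q)\ell},\qquad\Phi_3=|\mathcal T|\,e^{-\rho_u\ell}.$$
We sum $\Phi_1$ and $\Phi_2$ over visited nodes, and $\Phi_3$ over all nodes. For each weight, the pivot children of a node together weigh at most as much as the node.

Now consider the filter children of one type $\tau$. There are at most $3e^{k(c+\beta)}\ln n$ of them, and none is visited unless $x$ matches $\tau$. Use (4) and $\kappa=5\beta$.

- By Lemma 4(1), the expected number visited is at most $3\ln n\cdot e^{k\rho_qb-3k\beta}$.
- By Lemma 4(1), their expected total size is at most $3\ln n\cdot e^{k\rho_ub-3k\beta}|\mathcal T|$.
- By Lemma 4(2), typical tables contribute at most $3\ln n\cdot e^{k(\rho_q-1)b-k\beta}|\mathcal T|$ to the expected total size of the visited ones.
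- By Lemma 5(3), the expected number of free atypical tables is at most $K|\mathcal T|/R\le e^{-kb}|\mathcal T|$. The filters are independent of the pivots, so these tables contribute no more than the previous bound.

Each of these children has number $\ell+kb$. So, for each of the three weights, their expected total is at most $6e^{-k\beta}\ln n$ times the parent's weight. Since $e^{-k\beta}\le n^{-\gamma\beta}$, the total over all types is at most the parent's weight when $n$ is large.

Each expected total weight therefore at most doubles from one level to the next. The depth is constant, so
$$\mathbb E\sum\Phi_1=O(1),\qquad\mathbb E\sum\Phi_2=O(n),\qquad\mathbb E\sum\Phi_3=O(n).$$
These give three bounds in expectation:

- Since $j\le D_0$ and $e^\ell\le n^{1+O(\gamma)}$, the query visits $n^{\rho_q+O(\gamma)}$ nodes.
- Since leaves have $e^\ell\ge n$, the visited leaves hold $O(n^{\rho_q})$ tables.
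- The sum of $|\mathcal T|$ over all nodes is $n^{1+\rho_u+O(\gamma)}$.

An internal node takes $n^{O(\gamma)}$ space and query time, and $|\mathcal T|\,n^{O(\gamma)}$ construction time. Routing at a node is determined by the scale and by the pivots, types and filter draws on its path, which take $n^{O(\gamma)}$ bits. Choosing $\gamma$ small enough in terms of $\varepsilon$ proves the theorem, together with the bound $B=O(n^\varepsilon)$ used in Section 4. ∎
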